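\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[dvipsnames]{xcolor}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\definecolor{sub}{HTML}{cde4ff}
\newtcolorbox{keybox}{colback=sub,boxrule=0pt,sharp corners}
\setlist{noitemsep,topsep=2pt,leftmargin=16pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Weight Decay Quantizes an Exponent, Not Space:\\
Sharp Worst-Case Neuron Counts for GELU and Tanh Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Space Quantization Conjecture, stated by Ziyin, Xu, Poggio and Chuang, predicts that regularization and permutation symmetry keep nonidentical neurons a fixed distance apart, so that a layer has boundedly many of them at any width. We determine the worst-case number of neurons that are pairwise at squared distance at least $\Delta$. The setting is global minimizers of bias-free two-layer networks with squared loss, weight decay $\gamma$, inputs in the unit ball of $\R^d$, and targets in $\R^q$ of second moment at most one. Put $r=\min\{d,q,\lfloor\sigma'(0)/\gamma\rfloor\}$ and assume $1\le r<\sigma'(0)/\gamma$. As $\Delta\to0$, the largest count over all data distributions and widths is $\Theta(\Delta^{-r/(r+2)})$ for GELU and SiLU and $\Theta(\Delta^{-(r-1)/(r+1)})$ for tanh. The constants depend only on the activation $\sigma$ and on $\gamma$. The conjecture therefore fails, and what is quantized is the exponent. The smaller exponent of tanh comes from a parity obstruction created by saturation and sign flip symmetry. For ReLU with $\gamma\le1/4$ in unrestricted dimension, the count has order $1/(\Delta\log(1/\Delta))$. Given bounds on the inputs, error signals and weight norm, the upper bounds for smooth activations extend to stationary layers of deep networks. Under such bounds we also obtain the exponent along SGD trajectories, for noninteger $\sigma'(0)/\gamma>3$.
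\end{abstract}

\section{Introduction}

Wide neural networks often use far fewer neurons than they have. Parameter symmetry offers an explanation. States in which two neurons coincide are fixed by a permutation, and both weight decay and gradient noise can make such states attractive \cite{ziyin2024,chen2023}. If this attraction had a range that did not depend on the width, it would limit the complexity of every regularized layer.

Ref.~\cite{source} proposes exactly this. Its Space Quantization Conjecture, which it attributes to unpublished work, says that two trained neurons are either identical or separated by a power of the regularization strength. The number of distinct neurons would then be bounded at all widths. Ref.~\cite{source} proves such a bound at global minima, assuming that a smoothness constant of the loss decays polynomially in the number of active neurons. It is natural to ask what remains for standard layers without this assumption.

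We answer the question for weight decay. Following the experiments of Ref.~\cite{source}, we count neurons at a finite resolution $\Delta$. The conjecture predicts that the count stops growing as $\Delta\to0$. Our main finding is the following.
\begin{keybox}
\textbf{Staircase Law:} At global minima of bias-free two-layer networks on normalized regression tasks, the worst-case number of distinguishable neurons has order $\Delta^{-p/(p+2)}$. Here $p=r$ for GELU and SiLU, $p=r-1$ for tanh, and $r=\min\{d,q,\lfloor\sigma'(0)/\gamma\rfloor\}$, provided that $1\le r<\sigma'(0)/\gamma$.
\end{keybox}
Three further results describe the reach of this law:
\begin{itemize}
\item \textbf{Depth}: the upper bounds hold for any stationary layer with bounded inputs, error signals and norm, whatever network surrounds it (Section~\ref{sec:stair});
\item \textbf{Geometry}: every finite set of small total norm in an open half-space of $\R^r$ is the set of nonzero input weights of an optimal GELU layer, and ReLU obeys no dimension-free law with exponent below one (Section~\ref{sec:free});
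\item \textbf{Dynamics}: under the same boundedness assumptions and for $\gamma\le\sigma'(0)/3$, SGD satisfies the bound with $p=\lfloor\sigma'(0)/\gamma\rfloor$ after logarithmic time, while the improvement for tanh can take polynomial time (Section~\ref{sec:sgd}).
\end{itemize}

Other width-independent counts that we know of depend on the training set. For ReLU, Refs.~\cite{dedios,delgrande,liang} bound the number of neuron directions by counting activation patterns on the sample. For a class of analytic activations, Ref.~\cite[Proposition 3.4]{tansley} bounds the number of distinct neurons in terms of the sample size and input dimension, under a nondegeneracy assumption. Our upper bounds are uniform in the sample size and dimension, need no nondegeneracy, and are matched by examples.

Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:outlook} discusses limitations. All proofs are in the appendix.

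\begin{table}[t]
\centering\small
\begin{tabular}{c|ccc}
\hline
Activation & Worst-case count & Extremal neurons lie on & Range\\
\hline
tanh & $\Delta^{-(r-1)/(r+1)}$ & a sphere in $\R^r$ & $1\le r<1/\gamma$\\
GELU, SiLU & $\Delta^{-r/(r+2)}$ & a ball in $\R^r$ & $1\le r<1/(2\gamma)$\\
ReLU & $1/(\Delta\log(1/\Delta))$ & a high-dimensional cone & $\gamma\le1/4$, $d$ unrestricted\\
\hline
\end{tabular}
\caption{\small Order of the worst-case number of distinguishable neurons as $\Delta\to0$ at fixed weight decay.}
\label{tab:main}
\end{table}

\section{Distinguishable Neurons in a Layer}\label{sec:setup}

A layer of width $k$ computes
\[
F_\theta(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot x),\qquad \theta_i=(a_i,w_i)\in\R^q\times\R^d .
\]
We write $|\cdot|$ for the Euclidean norm and $\|\theta\|^2=\sum_i|\theta_i|^2$.

\begin{definition}
Let $\Delta_{ij}=|\theta_i-\theta_j|^2$. The count $N_\Delta(\theta)$ is the largest number of neurons that pairwise satisfy $\Delta_{ij}\ge\Delta$.
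\end{definition}

Up to a factor of two, $\Delta_{ij}$ is the symmetry-breaking distance of Ref.~\cite{source} for the swap of $i$ and $j$. For fixed $\theta$ and small $\Delta$, the count is the number of distinct neurons.

\begin{definition}
A \emph{task} is a distribution of $(x,y)\in\R^d\times\R^q$ with $|x|\le1$ and $\E|y|^2\le1$. Its loss is
\begin{equation}\label{eq:loss}
L(\theta)=\E|y-F_\theta(x)|^2+\gamma\|\theta\|^2,\qquad\gamma>0 .
\end{equation}
The \emph{worst-case count} $\NN_{d,q}(\Delta)$ is the supremum of $N_\Delta(\theta)$ over all tasks, all widths $k$, and all global minimizers $\theta$ of $L$ at width $k$.
\end{definition}

Every minimizer has $L(\theta)\le L(0)\le1$, and so $\|\theta\|^2\le1/\gamma$. In a separated family, at most one neuron has norm below $\sqrt\Delta/2$. This gives the baseline
\begin{equation}\label{eq:trivial}
N_\Delta(\theta)\le1+4\|\theta\|^2/\Delta ,
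\end{equation}
which uses nothing but the norm.

\begin{definition}
An activation is \emph{smooth} if it is $C^2$ with bounded $\sigma'$ and $\sigma''$, $\sigma(0)=0$, and $c:=\sigma'(0)>0$. A smooth activation is
\begin{itemize}
\item a \emph{smooth rectifier} if $\sigma(z)-\sigma(-z)=2cz$ for all $z$, and $\sigma$ is analytic at $0$ with infinitely many nonzero Taylor coefficients;
\item \emph{saturating} if it is odd, extends to a bounded holomorphic function on a strip around $\R$, and satisfies $\sigma'''(0)<0$ and $|\sigma(z)|<c|z|$ for real $z\ne0$.
\end{itemize}
\end{definition}

For a smooth activation we set
\begin{equation}\label{eq:r}
\bar r=\lfloor c/\gamma\rfloor,\qquad r=\min\{d,q,\bar r\},\qquad g=\gamma-\frac{c}{\bar r+1}>0,\qquad
\Lambda=\max\{1,\|\sigma'\|_\infty,\|\sigma''\|_\infty\}.
\end{equation}

\paragraph{Example:} GELU and SiLU (swish) are smooth rectifiers with $c=1/2$. The functions $\tanh$, $\arctan$ and $\sin$ are saturating with $c=1$. For $\gamma=0.15$ and $d,q\ge6$, we have $r=3$ for GELU and $r=6$ for tanh. The exponents in Table~\ref{tab:main} are then $3/5$ and $5/7$.

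\section{The Neuron Count Follows a Staircase}\label{sec:stair}

The true growth rate lies between the conjectured exponent zero and the exponent one of Eq.~\eqref{eq:trivial}.

\begin{theorem}\label{thm:main}
Assume $1\le r<c/\gamma$. For $0<\Delta\le1$,
\[
\NN_{d,q}(\Delta)\asymp
\begin{cases}
\Delta^{-r/(r+2)}&\text{if $\sigma$ is a smooth rectifier},\\
\Delta^{-(r-1)/(r+1)}&\text{if $\sigma$ is saturating}.
\end{cases}
\]
The implied constants depend only on $\sigma$ and $\gamma$. For each $\Delta$, there are a task and a width at which every global minimizer satisfies the lower bound.
\end{theorem}

The assumption holds whenever $\gamma<c$ and $c/\gamma$ is not an integer. In high dimension the exponent is thus a step function of $\gamma$, with jumps at $c/2,c/3,\dots$. Within the range of the theorem, the number of distinct neurons is bounded over all tasks and widths if and only if $\sigma$ is saturating and $r=1$.

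The upper bounds need only stationarity. Suppose that the layer is used once inside a differentiable network with per-sample loss $\ell$. Let $x$ be its input and $e=-\frac12\partial\ell/\partial F$ its error signal. For Eq.~\eqref{eq:loss}, $e=y-F_\theta(x)$. With the law of $(x,e)$ held fixed, define
\begin{equation}\label{eq:phi}
\phi(w)=\E[e\,\sigma(w\cdot x)],\qquad \Phi(a,w)=a\cdot\phi(w).
\end{equation}
The gradient of the regularized loss in $\theta_i$ is $2(\gamma\theta_i-\nabla\Phi(\theta_i))$. Permutation symmetry appears here as the fact that all neurons see the same $\Phi$. We call $\Phi$ \emph{admissible} if $|x|\le1$ and $\E|e|\le1$.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be admissible, $\|\theta\|^2\le B$, and $\gamma\theta_i=\nabla\Phi(\theta_i)$ for all $i$. There is $C=C(\sigma,\gamma,B)$ such that for $0<\Delta\le1$:
\begin{enumerate}
\item if $\sigma$ is smooth, then $N_\Delta(\theta)\le C\Delta^{-r/(r+2)}$;
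\item if $\sigma$ is saturating and $r\ge1$, then $N_\Delta(\theta)\le C\Delta^{-(r-1)/(r+1)}$.
\end{enumerate}
\end{theorem}

If instead $|x|\le R_1$ and $\E|e|\le R_2$, the theorem applies to $R_1\theta$ with $\gamma$ replaced by $\gamma/(R_1R_2)$. A penalized bias is covered as a constant input coordinate.

\paragraph{Weight Decay Limits the Dimension} The norm bound allows few large neurons, so the exponent is decided near the origin. There a neuron is almost linear. It can resist decay only along singular directions of $M=c\,\E[ex^T]$ whose singular values are close to $\gamma$ or larger. This threshold is familiar from the relation between weight decay and the nuclear norm \cite{srebro}. The singular values of $M$ sum to at most $c$, so at most $r$ directions qualify. Small stationary neurons therefore lie on a Lipschitz graph of dimension $r$. A ball of radius $t$ contains $O((1+t/\sqrt\Delta)^r)$ distinguishable ones, and at most $B/t^2$ neurons lie outside it. Balancing these terms gives part 1.

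\paragraph{Sign Flips Remove One More Dimension} For a saturating activation, the stationary neurons cannot fill this graph. If they did, a linear slice would give an analytic arc of stationary neurons through the origin. Boundedness forces the arc to close into a loop. The sign flip $\theta_i\mapsto-\theta_i$ would act on the loop with exactly one fixed point, which is impossible. The closing of analytic branches is an idea from global bifurcation theory \cite{dancer}, and the fixed point obstruction is the simplest case of a classical one \cite{conner}. Most of the proof goes into making the resulting bound uniform over all data and all dimensions.

\section{Weight Decay Does Not Keep Neurons Apart}\label{sec:free}

For the lower bounds, we choose the residual first and add it to a teacher network. This is the source condition, or dual certificate, method of convex regularization \cite{burger,duval}. In sparse recovery the certificate usually singles out finitely many points. We use certificates for which a continuum of neurons is equally good, so that the teacher can be placed anywhere on that continuum.

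A smooth rectifier is a linear function plus an even one, a decomposition used in Ref.~\cite{martinelli} to classify redundant neurons. A linear residual on symmetric inputs does not see the even part. This leaves the positions of the neurons essentially free.

\begin{theorem}\label{thm:free}
Let $\sigma$ be a smooth rectifier and $d=q=r$, with $1\le r<c/\gamma$. There are $b,c_1>0$, depending only on $\sigma$ and $\gamma$, with the following properties.
\begin{enumerate}
\item Let $v_1,\dots,v_m\in\R^r$ have positive first coordinates and $\sum_j|v_j|^2\le b$. There is a task whose global minimizer at every width $k\ge m$ is unique up to permutation. It consists of the neurons $(v_j,v_j)$ and $k-m$ zero neurons.
\item There is a single task such that, for any global minimizers $\theta^{(k)}$ of width $k$ and all small $\Delta$,
\[
\liminf_{k\to\infty}N_\Delta(\theta^{(k)})\ge c_1\big(\Delta\log^2(1/\Delta)\big)^{-r/(r+2)} .
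\]
\end{enumerate}
\end{theorem}

Thus the conjecture fails for a GELU or SiLU network with one input and one output, at every $\gamma<1/2$. By part 2 and Eq.~\eqref{eq:trivial}, it fails even if the separation may depend on the task.

\paragraph{ReLU Has No Dimension-Free Staircase} A small ReLU neuron is not close to linear, so the dimension argument does not apply. The baseline~\eqref{eq:trivial} can be improved by exactly one logarithm. Here the dependence on $\gamma$ is sharp as well.

\begin{theorem}\label{thm:relu}
Let $\sigma(z)=\max(z,0)$, $0<\gamma\le1/4$, $0<\Delta\le1$ and $X=1/(\gamma\Delta)$. With absolute implied constants,
\[
\sup_{d,q}\NN_{d,q}(\Delta)\asymp\frac{X}{1+\gamma^2\log X}.
\]
The lower bound holds with $q=1$, for every global minimizer of a suitable task at a suitable width.
\end{theorem}

\section{SGD Reaches the Dimension Bound in Logarithmic Time}\label{sec:sgd}

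SGD with a constant learning rate need not approach a stationary point. With learning rate $\eta/2$, its update is
\begin{equation}\label{eq:sgd}
\theta_i^{s+1}=(1-\eta\gamma)\theta_i^s+\eta\nabla\Phi_s(\theta_i^s),
\end{equation}
where $\Phi_s$ is computed on the minibatch of step $s$. Ref.~\cite{galanti} shows that such updates give approximately low-rank weights, with a rank bound that depends on the batch size and learning rate. The following count depends on neither.

\begin{theorem}\label{thm:sgd}
Let $\sigma$ be smooth and $\bar r\ge3$.
\begin{enumerate}
\item Suppose that Eq.~\eqref{eq:sgd} holds with $0<\eta\le1/(\gamma+\Lambda)$, every $\Phi_s$ is admissible, and $\|\theta^s\|^2\le B$ for all $s$. Then for $0<\Delta\le1$ and every step $T$ with $\eta T\ge g^{-1}\log(1/\Delta)$,
\[
N_\Delta(\theta^T)\le C(\sigma,\gamma,B)\,\Delta^{-\bar r/(\bar r+2)} .
\]
\item Let $\sigma$ be a smooth rectifier or saturating, and let $\bar r<c/\gamma$. There are $\eta_0,c_1>0$, depending only on $\sigma$ and $\gamma$, such that the following holds for all small $\Delta$. For some task and initialization, full-batch gradient descent with any $\eta\le\eta_0$ satisfies the hypotheses of part 1 with $B=1/\gamma$, and
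\[
N_\Delta(\theta^T)\ge c_1\Delta^{-\bar r/(\bar r+2)} .
\]
This holds for all $T$ if $\sigma$ is a smooth rectifier, and for $\eta T\le c_1\Delta^{-(\bar r-2)/(\bar r+2)}$ if $\sigma$ is saturating.
\end{enumerate}
\end{theorem}

\paragraph{Mechanism:} The expanding directions may change with every minibatch. However, the linear part of every step contracts all volumes of dimension greater than $\bar r$. Volume contraction is the standard tool for bounding the dimension of attractors \cite{douady}, and we apply it to the neurons that stay small. The additional gain for tanh relies on nonlinear terms, which are weak near the origin. Part 2 shows that it can be slow to appear.

\section{Outlook and Alternative Views}\label{sec:outlook}

In smooth layers, weight decay gives a width-independent bound on the dimension of the set of small stationary neurons. For smooth rectifiers and saturating activations, we have found the exact worst-case exponent that results. The gap between these classes supports the broader view of Ref.~\cite{source} that symmetry limits complexity, since our proof of it rests on the sign flip. Several objections deserve a response.

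\paragraph{Real training sets are finite:} The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:relu} also hold on finite training sets (Section~\ref{app:finite}). The sample size is allowed to grow as $\Delta\to0$, and we do not estimate it.

\paragraph{Typical tasks may behave better:} This is possible. Our tasks are constructed, and we do not show that training from a random initialization finds their minimizers. Our lower bounds also do not address separation caused by gradient noise. Nor do they prevent approximating a trained layer by a much smaller one, as in Ref.~\cite{wang}.

\paragraph{The setting is restricted:} The lower bounds are for bias-free two-layer networks. Theorem~\ref{thm:main} excludes the critical case $r=c/\gamma$, where only the upper bounds are proved. The constant in the saturating upper bound comes from compactness and is not explicit. Finding its dependence on $\gamma$ is a natural next problem.

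\begin{thebibliography}{99}\small
\bibitem{burger} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 20, 2004.
\bibitem{chen2023} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem{chirka} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{conner} P.~E. Conner and E.~E. Floyd. \emph{Differentiable Periodic Maps}. Springer, 1964.
\bibitem{dancer} E.~N. Dancer. Global structure of the solutions of non-linear real analytic eigenvalue problems. \emph{Proc. London Math. Soc.}, 27, 1973.
\bibitem{dedios} J.~de~Dios and J.~Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem{delgrande} L.~Del~Grande, C.~Brune, and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
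\bibitem{douady} A.~Douady and J.~Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris}, 290, 1980.
\bibitem{duval} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{galanti} T.~Galanti, Z.~S. Siegel, A.~Gupte, and T.~Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022.
\bibitem{liang} S.~Liang, T.~Jacobs, and G.~Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.
\bibitem{martinelli} F.~Martinelli, B.~\c{S}im\c{s}ek, W.~Gerstner, and J.~Brea. Expand-and-Cluster: Parameter recovery of neural networks. \emph{ICML}, 2024.
\bibitem{srebro} N.~Srebro, J.~Rennie, and T.~Jaakkola. Maximum-margin matrix factorization. \emph{NIPS}, 2004.
\bibitem{tansley} E.~Tansley and C.~Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583, 2026.
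\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} H.-Y. Wang, D.~Luo, T.~Poggio, I.~L. Chuang, and L.~Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.
\bibitem{ziyin2024} L.~Ziyin. Symmetry induces structure and constraint of learning. \emph{ICML}, 2024.
\bibitem{source} L.~Ziyin, Y.~Xu, T.~Poggio, and I.~Chuang. Parameter symmetry potentially unifies deep learning theory. arXiv:2502.05300, 2025.
\end{thebibliography}

\appendix
\section{Theory}

We write $\Ball(t)$ for the closed ball of radius $t$ about $0$, and $\vartheta=(a,w)$ for a single neuron. A set is $\epsilon$-separated if its pairwise distances are at least $\epsilon$. A neuron is \emph{stationary} if $\gamma\vartheta=\nabla\Phi(\vartheta)$. Positive constants $C,c_1$ may change from line to line. They never depend on the data, the dimensions, the width or $\Delta$.

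\subsection{Proof of Theorem~\ref{thm:upper}, Part 1}

\begin{lemma}\label{lem:budget}
Let $\|\theta\|^2\le B$ and $p\ge0$. Suppose that for all $t\le\rho$ and $\epsilon>0$, every $\epsilon$-separated set of neurons in $\Ball(t)$ has at most $A(1+t/\epsilon)^p$ elements. Then $N_\Delta(\theta)\le(A(1+\rho)^p+B\rho^{-2})\Delta^{-p/(p+2)}$ for $0<\Delta\le1$.
\end{lemma}
\begin{proof}
At most $B/t^2$ neurons lie outside $\Ball(t)$. Take $\epsilon=\sqrt\Delta$ and $t=\rho\,\epsilon^{p/(p+2)}$.
\end{proof}

The Hessian of $\Phi$ has a zero $aa$ block. Its $aw$ block is $\E[\sigma'(w\cdot x)ex^T]$ and its $ww$ block is $\E[(a\cdot e)\sigma''(w\cdot x)xx^T]$. With $M=c\,\E[ex^T]$, admissibility gives
\begin{equation}\label{eq:hess}
H:=\nabla^2\Phi(0)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
\|M\|_*\le c,\qquad \|\nabla^2\Phi(\vartheta)-H\|_{\rm op}\le2\Lambda|\vartheta| ,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. The positive eigenvalues of $H$ are the nonzero singular values of $M$. There are at most $\min(d,q)$ of them, and at most $\bar r$ exceed $c/(\bar r+1)=\gamma-g$. Hence at most $r$ exceed $\gamma-g$.

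Let $P$ project onto the top $r$ eigenvectors of $H$, and put $\rho=g/(4\Lambda)$. If $u$ is the difference of two stationary neurons in $\Ball(\rho)$, then Eq.~\eqref{eq:hess} gives
\[
g\,|(I-P)u|\le|(\gamma I-H)u|\le2\Lambda\rho|u|=g|u|/2 .
\]
So $|Pu|\ge|u|/2$. For $t\le\rho$, an $\epsilon$-separated set of stationary neurons in $\Ball(t)$ thus projects injectively onto an $\epsilon/2$-separated subset of an $r$-dimensional ball of radius $t$. By volume, it has at most $(1+4t/\epsilon)^r$ elements. Lemma~\ref{lem:budget} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}, Part 2}

We use three classical facts about analytic subsets of open sets in complex space \cite{chirka}.
\begin{itemize}
\item \emph{Normalization.} An irreducible analytic curve $Y$ is the image of a Riemann surface under a proper holomorphic map with finite fibers that is biholomorphic over the regular points of $Y$. Holomorphic and antiholomorphic automorphisms of $Y$ lift uniquely.
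\item \emph{Lelong's inequality.} A hypersurface in $\CC^p$ has $(2p-2)$-dimensional volume at least $\pi^{p-1}s^{2p-2}/(p-1)!$ in any ball of radius $s$ that is centered on it and lies in its domain.
\item \emph{Wirtinger's formula.} The volume of a Borel piece of such a hypersurface is the sum of the volumes of its $p$ projections onto the coordinate hyperplanes, counted with multiplicity.
\end{itemize}

\begin{lemma}[Parity]\label{lem:parity}
Let $U=\{u\in\CC^n:|\im u|<\tau\}$. Let $Z\ni0$ be an analytic subset of $U$ that is invariant under $u\mapsto-u$ and $u\mapsto\bar u$, with $Z\cap\R^n$ compact. Then $Z$ is not a smooth complex curve near $0$.
\end{lemma}
\begin{proof}
Suppose that it is. Then exactly one irreducible component $Y$ of $Z$ contains $0$. It is a curve, and by uniqueness both involutions preserve it. Let $\pi:\widetilde Y\to Y$ be its normalization. Negation and conjugation lift to commuting involutions $\iota$ and $\kappa$. Since $0$ is a regular point, it has a single preimage $o$, which both lifts fix. Every fixed point of $\iota$ projects to $0$, so $o$ is the only one.

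The fixed set of the antiholomorphic involution $\kappa$ is a closed subset of $\widetilde Y$ and a real one-dimensional manifold without boundary. It lies in the compact set $\pi^{-1}(Y\cap\R^n)$. Its component $\Gamma$ through $o$ is therefore a circle. As $\iota$ commutes with $\kappa$ and fixes $o$, it preserves $\Gamma$. It then restricts to a continuous involution of $\Gamma\setminus\{o\}\cong\R$ without fixed points. This contradicts the intermediate value theorem.
\end{proof}

\begin{lemma}[Real zeros]\label{lem:zeros}
Let $p\ge1$ and let $f_0\not\equiv0$ be holomorphic on a ball about $0\in\CC^p$. There are $A,\rho>0$ such that the following holds for every holomorphic $f$ that is uniformly close enough to $f_0$ on this ball. For $t\le\rho$ and $\epsilon>0$, any $\epsilon$-separated set of real zeros of $f$ in $\Ball(t)$ has at most $A(1+t/\epsilon)^{p-1}$ elements.
\end{lemma}
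\begin{proof}
The lowest homogeneous part of $f_0$ is nonzero on a nonempty open set of real vectors. After a real linear change of coordinates, $f_0$ therefore vanishes identically on no coordinate axis. On each axis choose a small circle about $0$ on which $f_0$ has no zero. Rouch\'e's theorem gives $D,\rho>0$ such that, for all $f$ close to $f_0$, every complex line parallel to an axis contains at most $D$ zeros of $f$ in $\Ball(2\rho)$. This proves the case $p=1$.

Let $p\ge2$ and take $m$ separated real zeros in $\Ball(t)$. We may assume $\epsilon\le2t$, since otherwise $m\le1$. The open complex balls of radius $\epsilon/2$ about these zeros are disjoint and lie in $\Ball(2t)\cap\{|\im v|\le\epsilon\}$. Each coordinate projection of this region has volume $O_p((t\epsilon)^{p-1})$, and is at most $D$-to-one on the zeros of $f$ in the region. Lelong's inequality and Wirtinger's formula give $m\epsilon^{2p-2}=O_p(D(t\epsilon)^{p-1})$.
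\end{proof}

\paragraph{Step 1: Reduction to a fixed dimension.} Choose $\tau,K>0$ such that $\sigma$ is holomorphic and $|\sigma|,|\sigma'|\le K$ on $\{|\im z|<4\tau\}$. Extend dot products bilinearly. A stationary neuron satisfies $a=\phi(w)/\gamma$ and $w=\mathcal T(w)$, where
\[
\mathcal T(w)=\gamma^{-2}\,\E\big[(e\cdot\phi(w))\,\sigma'(w\cdot x)\,x\big].
\]
On $\{w\in\CC^d:|\im w|<4\tau\}$, this map is holomorphic, odd, real on real points, and bounded by $C_0=K^2/\gamma^2$. Also $D\mathcal T(0)=M^TM/\gamma^2$.

Fix an integer $n>\bar r$ with $C_0/\sqrt n\le\tau$. It depends only on $\sigma$ and $\gamma$. Pad $x$ and $w$ with zeros so that $d\ge n$, keeping the original value of $r$. It remains true that at most $r$ singular values of $M$ exceed $\gamma-g$.

The positive semidefinite matrix $S=\E[|e|xx^T]$ has trace at most one. Let $P$ now project onto its top $n$ eigenvectors, whose complex span we identify with $\CC^n$, and put $P^\perp=I-P$. For a complex unit vector $v$ in the range of $P^\perp$, Cauchy--Schwarz gives $\E[|e||v\cdot x|]\le(v^*Sv)^{1/2}\le n^{-1/2}$. Therefore
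\[
|P^\perp\mathcal T(w)|\le C_0/\sqrt n\le\tau\qquad\text{whenever }|\im w|<4\tau .
\]
By Cauchy's estimate, $P^\perp\mathcal T$ is $\frac12$-Lipschitz on $\{|\im w|<2\tau\}$.

Let $U=\{u\in\CC^n:|\im u|<\tau\}$. For $u\in U$, the map $z\mapsto P^\perp\mathcal T(u+z)$ is a contraction of the ball $|z|\le\tau$ in the range of $P^\perp$. Its fixed point $z(u)$ is $1$-Lipschitz in $u$. As the uniform limit of the iterates started at $0$, it is also holomorphic, odd, and real on real points. Define
\[
\Psi(u)=u-P\mathcal T(u+z(u))=u+z(u)-\mathcal T(u+z(u)).
\]
For a stationary neuron $\vartheta=(a,w)$, uniqueness of the fixed point gives $w=u+z(u)$ with $u=Pw$. Thus $u$ is a real zero of $\Psi$. For two stationary neurons we have
\begin{equation}\label{eq:lift}
|u|\le|\vartheta|,\qquad|\vartheta-\vartheta'|\le2(1+K/\gamma)\,|u-u'| .
\end{equation}

\paragraph{Step 2: A compact family.} Put $\delta=1-(1-g/\gamma)^2>0$. We have
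\[
D\Psi(0)u=(I-M^TM/\gamma^2)(u+Dz(0)u).
\]
Consider the real $u$ for which $u+Dz(0)u$ is orthogonal to the top $r$ right singular vectors of $M$. They form a subspace of codimension at most $r$, on which $|D\Psi(0)u|\ge\delta|u+Dz(0)u|\ge\delta|u|$. Hence $\Psi$ belongs to the family $\mathcal F$ of holomorphic maps $U\to\CC^n$ such that
\begin{itemize}
\item $\Psi$ is odd, is real on $\R^n$, and satisfies $|\Psi(u)-u|\le C_0$ on $U$;
\item at most $r$ singular values of $D\Psi(0)$ are smaller than $\delta$.
\end{itemize}
These conditions are closed under locally uniform convergence, so $\mathcal F$ is compact by Montel's theorem. It depends only on $\sigma$, $\gamma$ and $r\le\bar r$. The real zeros of each member lie in $\Ball(C_0)$ and so form a compact set.

\paragraph{Step 3: A local bound.} Fix $\Psi_0\in\mathcal F$. Let $W=\ker D\Psi_0(0)$, which is the complexification of a real space of dimension $p\le r$. Let $\Pi$ project orthogonally onto the range of $D\Psi_0(0)$. Write $u=v+h$ with $v\in W$ and $h\in W^\perp$. Apply the implicit function theorem with $\Psi$ as a parameter. For all $\Psi\in\mathcal F$ near $\Psi_0$, the solutions of $\Pi\Psi(v+h)=0$ in a fixed neighborhood of $0$ form a graph $h=h_\Psi(v)$. After shrinking the neighborhoods, the maps $h_\Psi$ are holomorphic, uniformly Lipschitz, and continuous in $\Psi$ for the uniform norm.

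If $p=0$, this neighborhood contains only one zero of $\Psi$. Let $p\ge1$. We claim that $\Psi_0(v+h_{\Psi_0}(v))$ does not vanish identically. Otherwise take a real $v_0\in W\setminus\{0\}$, let $P_W$ project onto $W$, and set
\[
Z=\{u\in U:\ \Psi_0(u)=0,\ P_Wu\in\CC v_0\}.
\]
Near $0$, this set is the graph of $h_{\Psi_0}$ over $\CC v_0$, which is a smooth curve. It is invariant under negation and conjugation, and its real points form a compact set. This contradicts Lemma~\ref{lem:parity}.

Choose a coordinate of $\Psi_0(v+h_{\Psi_0}(v))$ that is not identically zero, and apply Lemma~\ref{lem:zeros} to the same coordinate of $\Psi(v+h_\Psi(v))$. Since $h_\Psi$ is uniformly Lipschitz, $\epsilon$-separated real zeros of $\Psi$ near $0$ have $c_1\epsilon$-separated real components $v$. In both cases we obtain $A,\rho>0$ such that, for all $\Psi$ near $\Psi_0$ and $t\le\rho$, any $\epsilon$-separated set of real zeros in $\Ball(t)$ has at most $A(1+t/\epsilon)^{r-1}$ elements.

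Finitely many of these neighborhoods cover $\mathcal F$, so one pair $A,\rho$ works for the whole family. Eq.~\eqref{eq:lift} transfers the bound to stationary neurons. Lemma~\ref{lem:budget} with $p=r-1$ completes the proof.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:free}}\label{app:lower}

\begin{lemma}[Certificate]\label{lem:cert}
Let $(x,e)$ be bounded, let $G$ be bounded on the support of $x$, and put $y=G(x)+e$. With $\Phi$ as in Eq.~\eqref{eq:phi}, let $V(\vartheta)=\gamma|\vartheta|^2-2\Phi(\vartheta)$. Then
\begin{equation}\label{eq:cert}
L(\theta)=\E[|e|^2+2e\cdot G]+\E|F_\theta-G|^2+\sum_iV(\theta_i).
\end{equation}
Suppose that $G=F_{\theta^*}$ for a layer $\theta^*$ of width $k$ whose neurons all minimize $V$. Then $\theta$ is a global minimizer at width $k$ if and only if $F_\theta=G$ almost surely and every $\theta_i$ minimizes $V$.
\end{lemma}
\begin{proof}
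Expand $|e+G-F_\theta|^2$ and use $\E[e\cdot F_\theta]=\sum_i\Phi(\theta_i)$. The layer $\theta^*$ minimizes all terms simultaneously.
\end{proof}

\begin{lemma}[Identification]\label{lem:ident}
Let $(w_i)$ and $(v_j)$ be finite or square-summable sequences in $\R^r$. Let $m_w(u)$ and $m_v(u)$ count the occurrences of $u$ in them. Suppose that $\sum_i(w_i\cdot x)^n=\sum_j(v_j\cdot x)^n$ for all $x$ and for infinitely many $n\ge2$ with the same value of $\varsigma=(-1)^n$. Then for all $u\ne0$,
\[
m_w(u)+\varsigma\,m_w(-u)=m_v(u)+\varsigma\,m_v(-u).
\]
\end{lemma}
\begin{proof}
Choose $x$ so that $u\mapsto u\cdot x$ is injective on the countable set $\{0,\pm w_i,\pm v_j\}$. Let $d_u$ be the difference of the two sides. Then $\sum_{u\cdot x>0}d_u(u\cdot x)^n=0$ for these $n$, and $\sum_u|d_u|(u\cdot x)^2<\infty$. If some of the integers $d_u$ are nonzero, one of them has the largest value of $u\cdot x>0$. Divide by the $n$th power of that value and let $n\to\infty$. Dominated convergence shows that this $d_u$ is zero, a contradiction.
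\end{proof}

\paragraph{The input distribution.} Let $d=q=r$ with $1\le r<c/\gamma$. Choose an orthogonally invariant law for $x$ whose support is the unit ball and which satisfies $\mu:=\E|x|^2>(\gamma r/c)^2$. Put
\[
\lambda_0=\frac{\gamma r}{c\mu},\qquad b=\frac{1-\lambda_0\sqrt\mu}{2\Lambda}>0 .
\]
For $\sum_j|v_j|^2\le b$, define $G_v(x)=\sum_jv_j\sigma(v_j\cdot x)$. Then $|G_v|\le\Lambda b$ on the unit ball, so
\begin{equation}\label{eq:room}
\|G_v+\lambda_0x\|_{L^2}\le\Lambda b+\lambda_0\sqrt\mu<1 .
\end{equation}
If $\sigma_n$ is the $n$th Taylor coefficient of $\sigma$, then for each $x$ and all small $s$,
\begin{equation}\label{eq:taylor}
x\cdot G_v(sx)=\sum_{n\ge1}\sigma_ns^n\sum_j(v_j\cdot x)^{n+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $e=\lambda_0x$ and $y=G_v(x)+e$. This is a task by Eq.~\eqref{eq:room}. Write $\sigma(z)=cz+\chi(z)$ with $\chi$ even. Symmetry of $x$ gives $\phi(w)=\lambda_0c\,\E[xx^T]w=\gamma w$, so
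\[
V(a,w)=\gamma|a-w|^2 .
\]

\emph{Part 1.} The neurons $(v_j,v_j)$ and $0$ minimize $V$. By Lemma~\ref{lem:cert}, the global minimizers at width $k\ge m$ are exactly the layers with $a_i=w_i$ and $G_w=G_v$ on the unit ball. By Eq.~\eqref{eq:taylor}, Lemma~\ref{lem:ident} applies with $\varsigma=-1$. No two $v_j$ are antipodal, so $m_w(v_j)\ge m_v(v_j)$ for all $j$. The term $n=1$ gives $\sum_i(w_i\cdot x)^2=\sum_j(v_j\cdot x)^2$ for all $x$. Hence all remaining $w_i$ vanish.

\emph{Part 2.} A grid shows that $\Ball(s)\subset\R^r$ contains $m$ points with positive first coordinates and pairwise distances at least $c_1sm^{-1/r}$. For each $l\ge1$, take such a set with $m=2^l$ and $s^2=b/(2l^22^l)$. Let $(v_j)$ list all these points, so that $\sum_j|v_j|^2\le b$. Comparing $\theta^{(k)}$ with the first $k$ teacher neurons in Eq.~\eqref{eq:cert} gives
\begin{equation}\label{eq:limit}
\E|F_{\theta^{(k)}}-G_v|^2+\gamma\sum_i|a_i^{(k)}-w_i^{(k)}|^2\le\Big(\Lambda\sum_{j>k}|v_j|^2\Big)^2\longrightarrow0 .
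\end{equation}

We claim that $\min_i|\theta^{(k)}_i-(v_j,v_j)|\to0$ for each $j$. Suppose that this distance stays bounded away from zero along a subsequence. Sort the neurons by decreasing norm and append zeros, so that $|\theta_i^{(k)}|^2\le1/(\gamma i)$. Pass to a further subsequence along which every $\theta_i^{(k)}$ converges. By Eq.~\eqref{eq:limit}, the limits have the form $(w_i,w_i)$. They are square-summable by Fatou's lemma.

The even part of $F_{\theta^{(k)}}$ is $\sum_ia_i^{(k)}\chi(w_i^{(k)}\cdot x)$. Since $|\chi(z)|\le\Lambda z^2$, its terms are $O(i^{-3/2})$ uniformly in $k$, and we may take the limit termwise. Eq.~\eqref{eq:limit} and the symmetry of $x$ then give
\[
\sum_iw_i\chi(w_i\cdot x)=\sum_jv_j\chi(v_j\cdot x)
\]
on the unit ball. The even terms of Eq.~\eqref{eq:taylor} and Lemma~\ref{lem:ident} show that every $v_j$ occurs among the $w_i$. This contradiction proves the claim.

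Consequently $\liminf_kN_\Delta(\theta^{(k)})\ge2^l$ whenever $\Delta<c_1l^{-2}2^{-l(r+2)/r}$. The largest such $l$ is $O(\log(1/\Delta))$ and gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A global minimizer is stationary and has loss at most one. Thus $\E|e|\le1$ and $\|\theta\|^2\le1/\gamma$, and Theorem~\ref{thm:upper} gives both upper bounds.

For the lower bounds we may assume that $\Delta$ is small, since every count is at least one. We may also assume $d=q=r$. Indeed, if $x$ and $y$ are padded with zeros, the extra coordinates of a neuron enter $V$ only through $\gamma|\vartheta|^2$, and so vanish at its minimizers.

For a smooth rectifier, apply Theorem~\ref{thm:free}(1) to $m$ grid points in $\Ball(\sqrt{b/m})$. Their squared distances are at least $c_1m^{-(r+2)/r}$. Choosing $m\asymp\Delta^{-r/(r+2)}$ proves the bound.

Now let $\sigma$ be saturating. The case $r=1$ is trivial, so let $r\ge2$. Take $e=\lambda x$, with $\lambda$ to be chosen. Define $\psi(s)=\E[x_1\sigma(sx_1)]$ and $J(s^2)=\psi(s)^2$. Orthogonal invariance gives $\phi(w)=\lambda\psi(|w|)w/|w|$, so
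\begin{equation}\label{eq:hat}
V(a,w)=\gamma\,|a-\phi(w)/\gamma|^2+\gamma|w|^2-\frac{\lambda^2}{\gamma}J(|w|^2).
\end{equation}
We have $\psi(s)=(c\mu/r)s+\frac16\sigma'''(0)\E[x_1^4]s^3+O(s^5)$. Hence $J$ is analytic near $0$, with $J'(0)=\gamma^2/\lambda_0^2$ and $J''(0)<0$. Fix $u_1>0$ such that $J$ is strictly concave on $[0,u_1]$. The assumptions on $\sigma$ imply that $J$ is bounded and that $J(u)<J'(0)u$ for $u>0$. Therefore $\sup_{u\ge u_1}J(u)/u<J'(0)$.

For large $m$, put $s=\sqrt{b/m}$ and $\lambda=\gamma/\sqrt{J'(s^2)}$. The function $J'(s^2)u-J(u)$ vanishes at $0$, is strictly convex on $[0,u_1]$ with a critical point at $s^2$, and is positive for $u\ge u_1$. Its unique minimizer is thus $s^2$. By Eq.~\eqref{eq:hat}, the minimizers of $V$ are exactly
\[
(\beta w,w)\quad\text{with }|w|=s,\qquad\text{where }\beta=\lambda\psi(s)/(\gamma s).
\]

Using a grid on a spherical cap, choose $v_1,\dots,v_m$ of norm $s$ with $|v_i\pm v_j|\ge c_1sm^{-1/(r-1)}$ for $i\ne j$. Put $y=\beta G_v(x)+\lambda x$. As $m\to\infty$ we have $\beta\to1$ and $\lambda\to\lambda_0$, so Eq.~\eqref{eq:room} gives $\E|y|^2<1$ for large $m$. By Lemma~\ref{lem:cert}, every global minimizer at width $m$ has $a_i=\beta w_i$ and $G_w=G_v$. A bounded nonconstant analytic function has infinitely many nonzero Taylor coefficients, so Lemma~\ref{lem:ident} applies with $\varsigma=1$. After a permutation, $w_i=\pm v_i$. Hence $\Delta_{ij}\ge c_1m^{-(r+1)/(r-1)}$ for all $i\ne j$. Choose $m\asymp\Delta^{-(r-1)/(r+1)}$.
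\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

All constants in this subsection are absolute.

\paragraph{Upper bound.} Let $\theta$ be a global minimizer and $e=y-F_\theta(x)$, so that $\E|e|\le1$. Replacing $w_i$ by $w_i+sv$ increases $L$ by at most $2|s||a_i|\E[|e||v\cdot x|]+2\gamma s\,w_i\cdot v+O(s^2)$. Minimality, applied with both signs of $s$ and similarly to $a_i$, gives
\[
\gamma|w_i\cdot v|\le|a_i|\,\E[|e||v\cdot x|],\qquad\gamma|a_i\cdot u|\le|w_i|\,\E|e\cdot u|
\]
for all $u\in\R^q$ and $v\in\R^d$. Taking $\zeta=(u,v)$ to be standard Gaussian, we get $\E_\zeta\max_i\theta_i\cdot\zeta\le2t/\gamma$, where the maximum is over any nonempty set of neurons in $\Ball(t)$. Sudakov's inequality \cite[Section 7.4]{vershynin} says that this expectation is at least $c_1\epsilon\sqrt{\log m}$ for any $m$ points that are $\epsilon$-separated. Therefore
\[
N_\Delta(\theta)\le\exp\!\big(Ct^2/(\gamma^2\Delta)\big)+1/(\gamma t^2).
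\]
With $t^2=\gamma^2\Delta\log X/(2C)$, the right side is $\sqrt X+2CX/(\gamma^2\log X)=O(X/(\gamma^2\log X))$. Eq.~\eqref{eq:trivial} also gives $N_\Delta(\theta)=O(X)$. Together these prove the upper bound.

\paragraph{Lower bound.} Let $m\ge2$ and $D=\lceil\max\{\gamma^{-2},16\log m\}\rceil$. There are unit vectors $v_1,\dots,v_m\in\R^D$ with $|v_i\cdot v_j|\le1/2$ for $i\neq j$. Indeed, by Hoeffding's inequality, random normalized sign vectors fail with probability at most $m(m-1)\exp(-D/8)<1$.

Let $\xi$ be uniform on the unit sphere of $\R^D$ and put $\nu=\E\sigma(\xi_1)$. Then $(2\pi D)^{-1/2}\le\nu\le(4D)^{-1/2}\le\gamma/2$. Put $\alpha=(16\gamma^2-\nu^2)^{1/2}\in(0,1]$. Let $x\in\R\times\R^D$ equal $(\alpha,0)$ or $(0,\xi)$ with equal probability, and let $e=1/2$. For $w=(w_0,w')$,
\[
0\le\phi(w)=\tfrac14\big(\alpha\sigma(w_0)+\nu|w'|\big)\le\gamma|w| .
\]
Thus $V\ge0$. By the equality case of Cauchy--Schwarz, its zeros are exactly the neurons
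\[
\vartheta(t,u)=\Big(t,\ \frac{t}{4\gamma}(\alpha,\nu u)\Big),\qquad t\ge0,\quad|u|=1 .
\]
Let $G$ be the layer with neurons $\vartheta(t,v_j)$, where $t^2=1/(10\gamma m)$. Then $0\le G(\alpha,0)=mt^2\alpha^2/(4\gamma)\le2/5$, and $\|G(0,\xi)\|_{L^2}\le mt^2\nu/(4\gamma\sqrt D)\le1/80$. So $y=G(x)+1/2$ satisfies $\|y\|_{L^2}\le9/10$.

By Lemma~\ref{lem:cert}, a global minimizer at width $m$ consists of neurons $\vartheta(t_i,u_i)$ with
\[
\sum_{i=1}^mt_i^2\sigma(u_i\cdot\xi)=t^2\sum_{j=1}^m\sigma(v_j\cdot\xi)
\]
on the sphere, and hence on $\R^D$ by homogeneity. The gradient of the right side has a jump of size $t^2$ across each of $m$ distinct hyperplanes. The left side has only $m$ terms, so after a permutation $u_i=\pm v_i$ and $t_i=t$. Then $|u_i-u_j|\ge1$ for $i\ne j$, and
\[
\Delta_{ij}\ge\frac{t^2\nu^2}{16\gamma^2}\ge\frac{c_1}{\gamma m(1+\gamma^2\log m)}
\]
with $c_1\le1$. Take $m=\lfloor c_1X/(1+\gamma^2\log X)\rfloor$. If this is less than two, the bound $N_\Delta\ge1$ suffices.\qed

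\subsection{Proof of Theorem~\ref{thm:sgd}}

In this subsection we write $r$ for $\bar r$ and put $\epsilon=\sqrt\Delta$.

\begin{proof}[Proof of part 1]
By Eq.~\eqref{eq:trivial}, we may assume that $\epsilon$ is small. Put $t=\epsilon^{r/(r+2)}$, so that
\[
(t/\epsilon)^r=t^{-2}=\Delta^{-r/(r+2)},\qquad t^2\le\epsilon\le t .
\]
After discarding initial steps, we may assume $T=\lceil2\log(1/t)/(g\eta)\rceil$. Define $t_s=t\exp(g\eta(T-s)/2)$ for $0\le s\le T$. Then $1\le t_0\le2$ and $t_{s+1}\le t_s\le2t_{s+1}$. Call neuron $i$ \emph{good} if $|\theta_i^s|\le t_s$ for all $s\le T$.

\emph{Few neurons are bad.} Since $|\nabla\Phi_s(\vartheta)|\le\Lambda|\vartheta|$, the norm of a neuron grows by a factor of at most $\exp(\eta\Lambda)$ per step. Suppose that $|\theta_i^s|>t_s$, and let $s'\le s$ be the last multiple of $\lceil1/\eta\rceil$. Then $\eta(s-s')<1$, so $|\theta_i^{s'}|>\exp(-\Lambda-g)t_{s'}$. For each $s'$, at most $C/t_{s'}^2$ neurons satisfy this. These bounds form a geometric progression with ratio at least $\exp(g)$. Hence there are at most $C/t^2$ bad neurons.

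\emph{Volumes contract.} Let $A_s=(1-\eta\gamma)I+\eta\nabla^2\Phi_s(0)$. By Eq.~\eqref{eq:hess}, good neurons satisfy $|\theta_i^{s+1}-A_s\theta_i^s|\le\eta\Lambda t_s^2$. The matrix $A_s$ is positive semidefinite and has norm at most two. The positive eigenvalues of $\nabla^2\Phi_s(0)$ sum to at most $c$. For $n>r$, the map $A_s$ therefore multiplies $n$-dimensional volumes by at most $\exp(-\eta(n\gamma-c))\le\exp(-\eta ng)$.

Define
\[
K_0=\Ball(t_0),\qquad K_{s+1}=A_s\big(K_s\cap\Ball(t_s)\big)+\Ball(\eta\Lambda t_s^2).
\]
The set $K_s$ contains the good neurons at step $s$ and lies in $\Ball(8t_s)$. Let $\omega_n(s)$ be the supremum of $|u_1\wedge\dots\wedge u_n|$ over $u_1,\dots,u_n\in K_s$. Every $u_j\in K_{s+1}$ is within $\eta\Lambda t_s^2$ of a point $A_su_j'\in K_{s+1}$ with $u_j'\in K_s$. Replacing the $u_j$ by these points one at a time gives, for $n>r$,
\begin{equation}\label{eq:vol}
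\omega_n(s+1)\le\exp(-\eta ng)\,\omega_n(s)+n\eta\Lambda t_s^2\,\omega_{n-1}(s+1).
\end{equation}
We claim that
\begin{equation}\label{eq:volbound}
\omega_n(s)\le C_nt_s^{2n-r}\qquad(n\ge r,\ 0\le s\le T),
\end{equation}
with $C_n$ independent of $\eta$. For $n=r$, take $C_r=8^r$. For $n>r$, put $z_s=\omega_n(s)/t_s^{2n-r}$. Then $z_0\le1$. Eq.~\eqref{eq:vol} and the claim for $n-1$ give
\[
z_{s+1}\le\exp(-\eta gr/2)\,z_s+4n\Lambda C_{n-1}\eta .
\]
This bounds $z_s$ uniformly in $s$ and in $\eta\le1$, proving Eq.~\eqref{eq:volbound}.

\emph{Counting the good neurons.} At step $T$, choose good neurons successively, each as far as possible from the linear span of the earlier ones. Let $\ell_1\ge\ell_2\ge\cdots$ be these distances, and let $n$ be the number that exceed $\epsilon/4$. If $n\ge r+7$, then Eq.~\eqref{eq:volbound} gives
\[
(\epsilon/4)^{r+7}\le\ell_1\cdots\ell_{r+7}\le C\epsilon^{r(r+14)/(r+2)} .
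\]
This is false for small $\epsilon$, because $r(r+14)-(r+7)(r+2)=5r-14>0$. So $n\le r+6$.

All good neurons are within $\epsilon/4$ of the span of the first $n$ choices. In its Gram--Schmidt basis, their projections lie in $\prod_{j\le n}[-\ell_j,\ell_j]$. An $\epsilon$-separated set has $\epsilon/2$-separated projections, so its size is at most $C\ell_1\cdots\ell_n/\epsilon^n$. If $n\le r$, this is at most $C(t/\epsilon)^r$. If $n>r$, Eq.~\eqref{eq:volbound} bounds it by $C(t/\epsilon)^r(t^2/\epsilon)^{n-r}\le C(t/\epsilon)^r$. Adding the bad neurons completes the proof.
\end{proof}

\begin{proof}[Proof of part 2]
Use the input distribution of Section~\ref{app:lower} with $d=q=r$. Choose a $3\epsilon$-separated set of $m\asymp\Delta^{-r/(r+2)}$ points $v_j\in\Ball(\sqrt{b/m})$. Let $y=G_v(x)+\lambda_0x$, and initialize a layer of width $m$ at $\theta_j^0=(v_j,v_j)$. For a smooth rectifier, this is a global minimizer and gradient descent stays there.

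For saturating $\sigma$, apply Lemma~\ref{lem:cert} with $e=\lambda_0x$. We have $|\phi(w)|\le\gamma|w|$ and $\phi(w)=\gamma w+O(|w|^3)$. Thus $V\ge0$ and $V(v,v)=O(|v|^4)$, and Eq.~\eqref{eq:cert} gives $L(\theta^0)-\min L\le C/m$. By Eq.~\eqref{eq:room}, $L(\theta^0)\le1$ for small $\Delta$.

For $|x|\le1$ and any direction $\dot\theta$, the first derivative of $F_\theta(x)$ is bounded by $\Lambda\|\theta\|\|\dot\theta\|$ and the second by $\Lambda(1+\|\theta\|)\|\dot\theta\|^2$. So the gradient and Hessian of $L$ are bounded on $\{\|\theta\|^2\le4/\gamma\}$, independently of the width. For $\eta\le\eta_0(\sigma,\gamma)$, the descent lemma gives inductively
\[
L(\theta^{s+1})\le L(\theta^s)-\|\theta^{s+1}-\theta^s\|^2/\eta .
\]
The loss stays at most one, which verifies the hypotheses of part 1. Cauchy--Schwarz gives $\|\theta^T-\theta^0\|^2\le C\eta T/m$. Hence at most $C\eta T/(m\Delta)$ neurons are displaced by more than $\epsilon$. This number is at most $m/2$ when $\eta T\le c_1m^2\Delta$, and $m^2\Delta\asymp\Delta^{-(r-2)/(r+2)}$. The other neurons remain $\epsilon$-separated.
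\end{proof}

\subsection{Finite Training Sets}\label{app:finite}

Fix a task and a width from the lower bound of Theorem~\ref{thm:main} or~\ref{thm:relu}. Its target is bounded and satisfies $\E|y|^2<1$. Draw independent samples from it. Almost surely, the empirical distribution is eventually a task, so its minimizers lie in the compact ball $\|\theta\|^2\le1/\gamma$. On this ball the empirical loss converges uniformly to $L$, almost surely. All empirical minimizers therefore approach the set of minimizers of $L$. The same lower bound thus holds on every sufficiently large sample from this sequence, with $\Delta$ replaced by $\Delta/2$.

\end{document}
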